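\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\W}{\mathbf{W}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vol}{\mathrm{vol}}

\title{Exact Conditions for Statistical Consistency of the Set-Membership Estimator Under Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a controller switches among unknown and possibly unstable linear systems driven by bounded noise. The set-membership estimator keeps every matrix that the data have not contradicted, and the question is whether only the true matrix is left in the limit. This has been thought to hold for every convex noise set and every switching rule. We show that the answer depends on both, and we determine how. Under open-loop switching, the estimator is consistent for all systems if and only if the noise set has no cylindrical belt. Ellipsoids and simplices pass this test, and boxes fail it. Under feedback switching with bounded waiting times, a strictly stronger geometric condition is sufficient, and it is necessary for symmetric sets. Finally, for uniform noise on an ellipsoid in dimension at least four, the estimator is consistent under all feedback policies with waiting time $g(t)$ if and only if $\liminf g(t)/\log t=0$. Beyond this threshold, no estimator is.
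\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{A}{controller} that learns how to stabilize a plant has to collect its first data while the plant is unstable. If its only action is to switch among several linear modes, then these data are hard to use. The state may grow exponentially, the measurements of one mode are separated by long stretches of other modes, and the switching reacts to the noise.

Hespanhol and Aswani \cite{HA} posed the identification problem in this setting and proposed to solve it by set-membership estimation. Their main theorem states that the estimator is strongly consistent for every compact convex noise set with interior, every family of modes, and every switching sequence. They apply it to a feedback policy that searches for a stable mode. The theorem has since been cited as a key advantage of the method over ordinary least squares (OLS) \cite{ZYO}. It does not hold in that generality, as Example~\ref{ex:box} shows. This paper determines when it does hold.

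\subsection{Identification of Unstable Systems}

OLS is well understood for marginally stable systems \cite{SMTJR} and for regular explosive ones \cite{FTM,SR}. It is inconsistent when an explosive eigenvalue has more than one independent eigenvector \cite{Nielsen,PM,SR}, and overcoming this from a single trajectory is described as open in \cite{BCIA}. Under feedback, the Lai--Wei theorem \cite{LW} requires the extreme eigenvalues of the Gram matrix to satisfy $\log\lambda_{\max}=o(\lambda_{\min})$, which exponential growth can violate. For switched systems, the data-independent bounds of \cite{SMD} assume deterministic switching and marginal stability. The best-mode algorithm of \cite{Chekan} uses continuous inputs and dwell times to keep the state under control.

Set-membership estimation is classical \cite{BR,MV}, and its convergence for deterministic regressors is studied in \cite{BCT,Akcay}. For dynamical systems there are asymptotic guarantees \cite{LCK}, a rate of nearly $1/T$ for noise in a box \cite{LYCKW}, rates for general convex noise sets \cite{XL}, and a minimax lower bound of order $1/T$ \cite{ZYO}. These results assume bounded regressors or stability. In that regime, neither the shape of the noise set nor the presence of feedback affects consistency once the data are persistently exciting.

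\subsection{Contributions}

We make no assumption on stability, eigenvalues, or dwell times, and we prove three characterizations.

\begin{enumerate}
\item \emph{Open-loop switching.} The estimator is consistent for all systems and all switching sequences if and only if the noise set is not \emph{belted} (Theorem~\ref{thm:open}).
\item \emph{Feedback switching.} For a symmetric noise set, it is consistent for all systems and all policies with bounded waiting time if and only if the set is not \emph{thick} (Theorem~\ref{thm:closed}). The two geometric conditions differ only in whether a certain map has to be affine.
\item \emph{The limit of identifiability.} Let the noise be uniform on an ellipsoid in dimension at least four. With $q$ modes and waiting time $g$, the worst-case sample complexity for accuracy $\epsilon$ is $(q^g/\epsilon)^{\Theta(1)}$ (Corollary~\ref{cor:sample}). Thus it is exponential in the number of bits the controller can send between two measurements. Consistent estimation breaks down exactly at logarithmic waiting times, and the set-membership estimator reaches this threshold (Corollary~\ref{cor:threshold}).
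\end{enumerate}

We also show that the greedy policy of \cite{HA}, with a fixed rule for ties, finds the stable mode for every noise set.

The open-loop proof replaces Wald's compactness argument \cite{Wald}, used in \cite{HA}, by a zero-one law for random convex sets. Several other ingredients are borrowed. The expansion of an explosive trajectory in future noise is from \cite{Anderson,Nielsen,PM}. Creating independence by conditioning is in the spirit of Besag's coding method \cite{Besag}. Waiting for the noise to approach a boundary point selected from a net follows \cite{LYCKW,XL}. We bound a least singular value by distances between columns and subspaces as in \cite{RV}, and our lower bounds use the quantized control behind the data-rate theorems \cite{TM,NE}.

\subsection{Outline}

Sects.~\ref{sec:not} and~\ref{sec:setup} give the notation, the model, and the two geometric conditions. Sect.~\ref{sec:open} treats open-loop switching, and Sect.~\ref{sec:closed} treats feedback. Sect.~\ref{sec:ex} classifies common noise sets and returns to the greedy policy.

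\section{Notation}
\label{sec:not}

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\sigma_{\min}(\cdot)$, and $\rho(\cdot)$ are the spectral norm, Frobenius norm, least singular value, and spectral radius. The closed unit ball is $\B$, and $\B_R=\B\cap R$ for a subspace $R$. Sums of sets are Minkowski sums.

We often use the fact that a nonempty compact set contains no nonzero translate of itself. We also use the conditional Borel--Cantelli lemma \cite[Sect.~12.15]{Williams}: if events $E_i$ are adapted to a filtration $(\mathcal{H}_i)$, then almost surely (a.s.) infinitely many of them occur whenever $\sum_i\PP(E_i\,|\,\mathcal{H}_{i-1})=\infty$.

\section{Problem Setup}
\label{sec:setup}

We observe the states and the switching signal of
\begin{equation}
X_{t+1}=A_{\alpha_t}X_t+w_t,\qquad \alpha_t\in\{1,\ldots,q\},
\end{equation}
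where $X_0\in\RR^d$ is deterministic. Fix $L\geq1$ with $\|A_p\|\leq L$ for all $p$. The $w_t$ are independent and have a common density $f$ on a known compact convex set $\W$, which contains a ball $r_0\B$ with $r_0>0$. We assume
\begin{equation}
\kappa\leq f(w)\,\vol(\W)\leq1/\kappa,\qquad w\in\W,
\end{equation}
for some $\kappa\in(0,1]$. This holds whenever $f$ is continuous and positive on $\W$. Let $\mu$ be the uniform distribution on $\W$. Except in explicit examples, we rescale the state so that $\W$ has diameter one.

Switching is \emph{open-loop} if $(\alpha_t)$ is deterministic. A \emph{policy} chooses $\alpha_t$ as a measurable function of $X_0,\ldots,X_t$ and a random seed independent of the noise. In our positive results this function may depend on the true matrices. Let $\mathcal{F}_t$ be generated by the seed and $w_0,\ldots,w_{t-1}$. We write $\Phi(t,u)=A_{\alpha_{t-1}}\cdots A_{\alpha_u}$, with $\Phi(t,t)=I$.

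Fix a mode $p$, and call $t$ a \emph{visit} if $\alpha_t=p$. A policy has \emph{waiting time} $g$ if every $g$ consecutive times contain a visit.

\subsection{Set-Membership Estimator}

At time $T$ the estimator may return any $A$ such that $X_{t+1}-AX_t\in\W$ at all visits $t<T$. Its possible errors $\Delta=A_p-A$ form the set
\begin{equation}
\Gamma_T=\{\Delta: w_t+\Delta X_t\in\W\text{ at all visits }t<T\}.
\end{equation}
Let $e_T=\sup_{\Delta\in\Gamma_T}\|\Delta\|$. The estimator is \emph{consistent} if $e_T\to0$ a.s. In that case every rule for choosing a feasible matrix is strongly consistent, including constrained least squares.

The sets $\Gamma_T$ are closed, convex, decreasing, and contain zero. By compactness of spheres, $e_T\to0$ exactly when $\Gamma_\infty=\bigcap_T\Gamma_T$ equals $\{0\}$. Note also that
\begin{equation}
\label{eq:bdd}
w_t+\Delta X_t\in\W\quad\Longrightarrow\quad|\Delta X_t|\leq1.
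\end{equation}

\begin{example}
\label{ex:box}
Take $\W=[-1,1]^2$, a single mode $4I$, and $X_0=(2,0)$. Put $\xi_t=-\sum_{k\geq0}4^{-k-1}w_{t+k}$ and $Z=X_0-\xi_0$. Then $X_t=4^tZ+\xi_t$ and $|\xi_t|_\infty\leq1/3$, so $s=Z_2/Z_1$ satisfies $|s|\leq1/5$. The matrix $\left[\begin{smallmatrix}4&0\\4s&0\end{smallmatrix}\right]$ has first residual $w_{t,1}$ and second residual
\[
\xi_{t+1,2}-s\,\xi_{t+1,1}+s\,w_{t,1}\in[-3/5,\,3/5].
\]
It is never rejected, so $e_T\geq4$ for all $T$.
\end{example}

The surviving matrix is random, and so the example is compatible with the a.s.\ rejection of each fixed wrong matrix. What fails is the passage from one matrix to a neighborhood in \cite[Proposition~1]{HA}. When the state is unbounded, nearby matrices need not have nearby residuals.

\subsection{Belted and Thick Noise Sets}

In Example~\ref{ex:box}, the error $\Delta X_t$ anticipates the noise and moves it toward the middle of a vertical chord of $\W$. The next definition describes the sets that leave room for such a move.

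\begin{definition}
The set $\W$ is \emph{thick} if there are a subspace $R$ with $0<\dim R<d$, a number $r>0$, and a map $F:\W\to R$ such that
\begin{equation}
\label{eq:thick}
w+F(w)+r\B_R\subseteq\W\quad\text{for all }w\in\W.
\end{equation}
It is \emph{belted} if this holds with an affine map $F$.
\end{definition}

Thickness says that every nonempty section of $\W$ parallel to $R$ contains a translate of $r\B_R$. By the next lemma, a belted set contains a thin cylinder that casts the same shadow along $R$ as the whole set.

\begin{lemma}
\label{lem:belt}
(a) If $\W$ is belted, then (\ref{eq:thick}) holds with $F(w)=c-Qw$, where $c\in R$ and $Q$ is a linear projection onto $R$. If also $\W=-\W$, we can take $c=0$.

(b) If $d\geq2$ and $\W$ has two parallel faces of dimension $d-1$, then $\W$ is belted. In particular, this is so if $\W$ is thick with $\dim R=d-1$.
\end{lemma}

\begin{proof}
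(a) Consider the affine maps $G$ with $Gw-w\in R$ for all $w$ and $G\W+r\B_R\subseteq\W$. They form a compact convex set that is closed under composition. Take $G$ in this set, and let $\Pi$ be a limit point of $\frac1n\sum_{k=1}^nG^k$. Then $\Pi$ is in the set and $G\Pi=\Pi$, so $\Pi\Pi=\Pi$.

Write $\Pi w=Pw+c$. Applying $\Pi$ to $\Pi\W+r\B_R\subseteq\W$ gives $\Pi\W+rP\B_R\subseteq\Pi\W$. Hence $P$ vanishes on $R$, and $Q=I-P$ is a projection onto $R$. If $\W=-\W$, then (\ref{eq:thick}) also holds with $-c$ in place of $c$, and we average the two inclusions.

(b) Let $R$ be parallel to the two faces, and join relative interior points of the faces by a segment. The set $w+R$ meets this segment in one point $\Pi w$, which is affine in $w$. By convexity, $\Pi\W+r\B_R\subseteq\W$ for small $r$.
\end{proof}

\section{Consistency Under Open-Loop Switching}
\label{sec:open}

\subsection{Inconsistency for Belted Sets}

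An explosive mode produces the linear part $-Qw$ of a belt, as in Example~\ref{ex:box}. Three more modes produce the constant $c$.

\begin{proposition}
\label{prop:fail}
Suppose $\W$ is belted. There are a system with four modes, an initial state, and an open-loop sequence with infinitely many visits such that $e_T\geq1$ for every $T$ and every noise sequence. If $c=0$ in Lemma~\ref{lem:belt}, one mode suffices.
\end{proposition}

\begin{proof}
Take $Q$ and $c$ from Lemma~\ref{lem:belt}, and put $P=I-Q$. Choose $X_0\in\ker Q$ and $\ell\perp R$ with $\ell^\top X_0=1$. The matrix $D=c\ell^\top$ satisfies $D=QDP$ and $D^2=0$. For a large number $M$, let $p=1$ and
\begin{align*}
A_1&=MI, & A_2&=M(P+MQ),\\
A_3&=M(I-D), & A_4&=M(MP+Q).
\end{align*}
Then $A_4^kA_3A_2^kA_1=M^{3k+2}(I-M^{-k}D)$. Run this cycle with $k=k_1,k_2,\ldots$, where $k_1=1$ and $k_{i+1}=4k_i+2$. Cycle $i$ starts with a visit $t_i$, and induction gives
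\[
\textstyle\Phi(t_i,0)=M^{k_i-1}(I-\beta_iD),\qquad\beta_i=\sum_{j<i}M^{-k_j}.
\]
Let $\beta=\lim\beta_i$. The $O(\cdot)$ terms below are uniform in time and in the noise sequence.

Every $A_j^{-1}$ has norm $O(1/M)$. So the series
\[
\textstyle\xi_t=-\sum_{u\geq t}\Phi(u+1,t)^{-1}w_u
\]
converges, and $M\xi_{t_i}=-w_{t_i}+O(1/M)$. Since $\xi_{t+1}=A_{\alpha_t}\xi_t+w_t$, we have $X_t=\Phi(t,0)(X_0-\xi_0)+\xi_t$. Put
\[
Z=(I-\beta D)(X_0-\xi_0)=X_0+O(1/M).
\]
Using $M^{k_i}(\beta-\beta_i)=1+O(1/M)$ and $DX_0=c$, we get
\begin{equation}
MX_{t_i}=M^{k_i}Z+c-w_{t_i}+O(1/M).
\end{equation}

Now let $Q'=Q-QZ\ell^\top/(\ell^\top Z)$. This is a projection onto $R$ with $Q'Z=0$ and $Q'=Q+O(1/M)$. For $\Delta=MQ'$,
\[
\Delta X_{t_i}=c-Qw_{t_i}+O(1/M),
\]
and the remainder lies in $R$. For large $M$, (\ref{eq:thick}) gives $\Delta\in\Gamma_\infty$, while $\|\Delta\|\geq M$.

If $c=0$, use only $A_1$. Then $MX_t=M^{t+1}Z-w_t+O(1/M)$ with $Z=X_0-\xi_0$, and the same formula for $\Delta$ works.
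\end{proof}

\subsection{Local Identifiability}

We turn to the converse. Invertible errors can be excluded for every noise set, with or without feedback.

\begin{lemma}
\label{lem:inv}
Under any policy, let $t_1<t_2<\cdots$ be finite stopping times. Almost surely, if $X_{t_i}\not\to0$ then no invertible $\Delta$ satisfies $w_{t_i}+\Delta X_{t_i}\in\W$ for all large $i$. If the times are deterministic, then $X_{t_i}\not\to0$ a.s.
\end{lemma}

\begin{proof}
Let $U,V$ range over the open balls with rational centers and radii, with $U$ meeting $\W$. By conditional Borel--Cantelli, the following holds a.s.\ for all such pairs: if $X_{t_i}\in V$ infinitely often, then $(X_{t_i},w_{t_i})\in V\times U$ infinitely often.

Suppose $X_{t_i}\not\to0$ and an invertible $\Delta$ exists. By (\ref{eq:bdd}) the $X_{t_i}$ are bounded, so they have a limit point $x\neq0$. Then $(x,w)$ is a limit point of $(X_{t_i},w_{t_i})$ for every $w\in\W$. This gives $\W+\Delta x\subseteq\W$, which is impossible.

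For the last claim, a ball of radius $r_0/2$ has $\mu$-measure at most $1/2$. So $\PP(|X_t|\geq r_0/2\,|\,\mathcal{F}_{t-1})\geq\kappa/2$, and conditional Borel--Cantelli applies again.
\end{proof}

For singular errors, we use the fact that the state cannot remember many noise vectors at once. Fix an open-loop sequence. A \emph{block of size $N$} consists of visits $1\leq t_1<\cdots<t_N$ that are at least three steps apart. Let $J=\bigcup_i\{t_i-1,t_i,t_i+1\}$ and $\mathbf{w}=(w_t)_{t\in J}\in\RR^{3Nd}$. Let $S$ be the orthogonal projection onto the row space of the map
\[
\textstyle\mathbf{w}\mapsto\sum_{t\in J}\Phi(t_N+2,t+1)\,w_t .
\]
Its rank is at most $d$. The states from time $t_N+2$ on depend on $\mathbf{w}$ only through the \emph{summary} $z=S\mathbf{w}$. Given $z$, the vector $\mathbf{w}$ has density proportional to $\prod_{t\in J}f(w_t)$ on the affine space $\{S\mathbf{w}=z\}$. Put $\eta_N=\sqrt{d/N}$.

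\begin{proposition}
\label{prop:local}
Suppose $\W$ is not belted and $\Delta\neq0$ is singular. There are $N$ and $c_N>0$ with the following property. Take any block of size $N$, and condition on any value of the noise outside $J$ and any summary with $|z|\leq\eta_N$. Then, with probability at least $c_N$, some visit $t$ of the block has $w_t+\Delta X_t\notin\W$.
\end{proposition}

\begin{proof}
Write $\eta=\eta_N$, and take $N$ so large that $\epsilon=3\eta/r_0\leq1/2$. Set
\[
c_N=\tfrac12\kappa^{6N}\big(\eta/\sqrt{3N}\big)^{3Nd}.
\]
Suppose that the property fails for every such $N$, and consider a block and a conditioning for which it fails. We will construct a belt.

Let $E_iu\in\RR^{3Nd}$ have $u$ in slot $t_i$ and zeros elsewhere. Since $\sum_i\|SE_i\|_F^2\leq\|S\|_F^2\leq d$, some $i$ has $\|SE_i\|\leq\eta$. Fix this $i$ and put $t=t_i$. Let $Hv$ have $v$ in slot $t-1$, have $-A_{\alpha_{t+1}}A_{\alpha_t}v$ in slot $t+1$, and have zeros elsewhere. Adding $Hv$ to the noise moves $X_t$ by $v$ and changes neither $w_t$ nor $X_{t+2}$. Hence $SH=0$.

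For $u\in(1-\epsilon)\W$ and $|v|\leq r_1:=r_0/(2L^2)$, define
\[
\mathbf{w}(u,v)=z+(I-S)E_iu+Hv.
\]
This point has summary $z$, and it is within $2\eta$ of $E_iu+Hv$. Every slot of $E_iu+Hv$ lies in $(1-\epsilon)\W$, and $(1-\epsilon)\W+3\eta\B\subseteq\W$. So the ball of radius $\eta$ about $\mathbf{w}(u,v)$ lies in $\W^J$.

The set $\mathcal{C}$ of all $\mathbf{w}$ with $w_t+\Delta X_t\in\W$ is closed and convex, because $X_t$ is affine in $\mathbf{w}$. If $\mathbf{w}(u,v)\notin\mathcal{C}$, then $\mathcal{C}$ misses half of the ball of radius $\eta$ about this point in $\{S\mathbf{w}=z\}$. The set $\W^J$ has diameter $\sqrt{3N}$, and the density varies on it by a factor of at most $\kappa^{-6N}$. So the half-ball has conditional probability at least $c_N$, contrary to our assumption. Therefore all the points $\mathbf{w}(u,v)$ lie in $\mathcal{C}$.

Let $F_N(u)$ be the value of $\Delta X_t$ at $\mathbf{w}(u,0)$. This is an affine map into $R=\mathrm{range}(\Delta)$, and it is bounded by one on $\frac12\W$. We have shown that
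\[
\mathrm{dist}\big(u+F_N(u)+\Delta v,\ \W\big)\leq2\eta_N
\]
for $u\in(1-\epsilon)\W$ and $|v|\leq r_1$. Let $N\to\infty$ along a subsequence on which $F_N$ converges to an affine map $F$. Then $u+F(u)+r_1\Delta\B\subseteq\W$ for all interior $u$, and so for all $u\in\W$. Since $\Delta\B$ contains a ball of $R$ and $0<\dim R<d$, the set $\W$ is belted. This is a contradiction.
\end{proof}

\subsection{Strong Statistical Consistency}

Proposition~\ref{prop:local} concerns one fixed matrix, and Example~\ref{ex:box} shows that rejecting each fixed matrix is not enough in general. It is enough when the constraints are both convex and independent.

\begin{lemma}
\label{lem:01}
Let $C_1,C_2,\ldots$ be independent random closed convex subsets of a Euclidean space, each containing zero. Put $K=\bigcup_n\bigcap_{b\geq n}C_b$. Then either $K=\{0\}$ a.s., or some nonrandom point $\Delta\neq0$ belongs to $K$ a.s.
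\end{lemma}

\begin{proof}
The set $K$ is convex, being an increasing union of convex sets. For each rational point $y$, the variable $\mathrm{dist}(y,K)$ is a tail variable, so it is a.s.\ constant by Kolmogorov's zero-one law. Hence the closure of $K$ is a.s.\ a fixed convex set $K_0$. If $K_0\neq\{0\}$, choose $\Delta\neq0$ in its relative interior. A convex set contains the relative interior of its closure \cite[Theorem~6.3]{Rock}, so $\Delta\in K$ a.s.
\end{proof}

\begin{theorem}
\label{thm:open}
The set-membership estimator is consistent for every system, every initial state, and every open-loop sequence with infinitely many visits if and only if $\W$ is not belted.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:fail}. Suppose $\W$ is not belted. Choose infinitely many positive visits at least three steps apart. Divide them into consecutive blocks $b=1,2,\ldots$ so that every size occurs infinitely often. Let $C_b$ be the set of $\Delta$ that satisfy the constraints at the visits of block $b$, and define $K$ as in Lemma~\ref{lem:01}. Then $\Gamma_\infty\subseteq K$.

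Let $\mathcal{G}$ be generated by all the summaries $z_b$ and all the noise outside $\bigcup_bJ_b$. Given $\mathcal{G}$, the vectors $\mathbf{w}_b$ are independent. The set $C_b$ depends on earlier blocks only through their summaries, and it does not depend on later blocks. So the $C_b$ are also independent given $\mathcal{G}$.

For a block of size $N$, we have $\PP(|z_b|\leq\eta_N)\geq\PP(|\mathbf{w}_b|\leq\eta_N)$. The right side is positive and depends only on $N$. Hence a.s., for every $N$, infinitely many blocks of size $N$ have $|z_b|\leq\eta_N$. Also, Lemma~\ref{lem:inv} shows that a.s.\ $K$ contains no invertible matrix. For almost every value of the conditioning, both statements hold with conditional probability one. Fix such a value.

Suppose a nonrandom $\Delta\neq0$ belongs to $K$ with conditional probability one. Then $\Delta$ is singular. By Proposition~\ref{prop:local}, infinitely many of the independent events $\{\Delta\notin C_b\}$ have conditional probability at least $c_N$. So infinitely many of them occur, which contradicts $\Delta\in K$. Lemma~\ref{lem:01} now gives $K=\{0\}$ a.s.
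\end{proof}

\section{Consistency Under Feedback Switching}
\label{sec:closed}

A policy can remember all of the past noise, so the blocks of Sect.~\ref{sec:open} are no longer independent given their summaries. However, a policy has only $q^m$ ways to act during $m$ steps. We use this limit in place of independence.

\subsection{Excitation and Steering}

Suppose the waiting time is $g$. Divide time into \emph{windows} $[b,b+m)$ of length $m=d(g+2)$. For $j=1,\ldots,d$, let $\tau_j$ be the first visit in $b+(j-1)(g+2)+\{1,\ldots,g\}$. These stopping times are at least three steps apart, and $\tau_j\pm1$ lie in the window. Define
\[
\mathbf{X}=[X_{\tau_1}\ \cdots\ X_{\tau_d}],\qquad
\sigma_0=\frac{\vol(\W)^2}{2d^{3/2}(16L^2)^d\,q^m}.
\]
The next lemma says that $\mathbf{X}$ is often well excited even when the noise at these visits is confined to very small sets. It is essential that $\sigma_0$ does not depend on the size of those sets.

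\begin{lemma}
\label{lem:exc}
Let $U_+,U_-\subseteq\W$ have $\mu(U_\pm)=u>0$, and let $\chi:\RR^d\to\{+,-\}$ be measurable. Given $\mathcal{F}_b$, with probability at least $\frac12\kappa^mu^d$ we have both
\begin{equation}
\label{eq:good}
w_{\tau_j}\in U_{\chi(X_{\tau_j})}\ \text{for all }j,\quad\text{and}\quad\sigma_{\min}(\mathbf{X})\geq\sigma_0.
\end{equation}
\end{lemma}

\begin{proof}
At the cost of the factor $\kappa^m$, we may assume that the noise in the window is uniform. The first condition then has probability $u^d$, since the $\tau_j$ are stopping times. We bound the probability that it holds and the second fails by a union bound over the $q^m$ switching words and the $2^d$ sign patterns.

Fix a word and a pattern, and generate the states in open loop from that word. The $\tau_j$ are now deterministic. If $\sigma_{\min}(\mathbf{X})<\sigma_0$, then some column is within $\sqrt d\,\sigma_0$ of the span of the others. Consider the column $X_t$ with $t=\tau_j$, and condition on all the noise except $w_{t-1}$ and $w_{t+1}$. Replace $w_{t+1}$ by the variable
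\[
\zeta=A_{\alpha_{t+1}}A_{\alpha_t}w_{t-1}+w_{t+1}.
\]
This change of variables preserves volume. Since $|\zeta|\leq2L^2$, the range of $\zeta$ has volume at most $(4L^2)^d$.

For fixed $\zeta$, the other columns are fixed and $X_t$ is a translate of $w_{t-1}$. So $w_{t-1}$ must lie in a slab of width $2\sqrt d\,\sigma_0$, which meets $\W\subseteq\B$ in volume at most $2^d\sqrt d\,\sigma_0$. Our conditioning fixed all of $w_{\tau_1},\ldots,w_{\tau_d}$, and these lie in the prescribed sets with probability $u^d$. Summing over words, patterns, and columns gives the bound
\[
q^m\cdot2^d\cdot d\cdot u^d\cdot\frac{(4L^2)^d\,2^d\sqrt d\,\sigma_0}{\vol(\W)^2}=\frac{u^d}{2}.\qedhere
\]
\end{proof}

In the other direction, a policy can use the steps after a visit to decide where the visit lies relative to the limiting direction of the state. Let $1\leq k\leq d-2$, and write
\[
X=(x,y,z,o)\in\RR\times\RR^k\times\RR\times\RR^{d-k-2}.
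\]
Start from $X_0=(100,0,8,0)$. Let $p=1$, and let $A_1$ be any matrix whose first $k+2$ rows are those of the identity. For an integer $M\geq2$, the other modes are the \emph{steering modes}
\begin{equation}
\label{eq:steer}
(x,y,z,o)\mapsto(Mx,\ My+zj,\ hz,\ 0),
\end{equation}
where $j\in\mathbb{Z}^k$, $|j|_\infty\leq6M$, and $h\in\{\frac12,2\}$.

\begin{lemma}
\label{lem:steer}
Fix times $0=t_1<t_2<\cdots$ with gaps $g_i=t_{i+1}-t_i\geq2$. Let each target $a_i\in[-1,1]^k$ be a measurable function of $X_0,\ldots,X_{t_i+1}$. There is a policy that reads only $(x,y,z)$ and the targets, and whose visits are exactly the $t_i$, with the following property. For every noise sequence, the limit $s=\lim_i(y_{t_i}-a_i)/x_{t_i}$ exists, $|s|_\infty\leq1$, and
\begin{equation}
\label{eq:target}
|y_{t_i}-sx_{t_i}-a_i|_\infty\leq25M^{1-g_i}\quad\text{for all }i.
\end{equation}
\end{lemma}

\begin{proof}
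Every noise coordinate lies in $[-1,1]$. At a steering step, choose $h=2$ if $z<8$ and $h=\frac12$ otherwise. Such a step takes $z\in[2,18]$ into $[3,17]$. Visits are never consecutive, so $z$ stays in $[2,18]$.

A steering step multiplies $x-1$ by at least $M$, and a visit lowers $x$ by at most one. By induction, $x_{t_i}\geq100$ and
\[
x_{t_{i+1}}\geq M^{g_i-1}(x_{t_i}-2)\geq0.98\,M^{g_i-1}x_{t_i}\geq1.96\,x_{t_i}.
\]
Summing a geometric series gives
\begin{equation}
\label{eq:geom}
\textstyle\sum_{l>i}12/x_{t_l}\leq25M^{1-g_i}/x_{t_i}.
\end{equation}

Put $s_i=(y_{t_i}-a_i)/x_{t_i}$, and suppose $|s_i|_\infty\leq1$. Between $t_i$ and $t_{i+1}$, the policy tracks $\xi=y-s_ix$. At time $t_i+1$ we have $|\xi|_\infty\leq3$. At each steering step, let $j$ be $-M\xi/z$ rounded to a nearest integer vector. If $|\xi|_\infty\leq11$, then $|j|_\infty\leq6M$, and after the step $|\xi|_\infty\leq z/2+2\leq11$. It follows that $|s_{i+1}-s_i|_\infty\leq12/x_{t_{i+1}}$.

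Since $|s_1|_\infty\leq1/100$, (\ref{eq:geom}) and induction show that $|s_i|_\infty\leq1$ for all $i$. They also show that $s_i$ converges, with $x_{t_i}|s-s_i|_\infty\leq25M^{1-g_i}$. This is (\ref{eq:target}).
\end{proof}

\subsection{Bounded Waiting Times}

The targets in Lemma~\ref{lem:steer} can be nonlinear functions of the noise. This is why thickness takes the place of belts.

\begin{theorem}
\label{thm:closed}
If $\W$ is not thick, then the set-membership estimator is consistent for every system, every initial state, and every policy with bounded waiting time. Conversely, if $\W=-\W$ is thick, then there are a system, an initial state, and a policy with waiting time two such that $e_T\geq1$ for every $T$ and every noise sequence.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:exc} with $U_+=U_-=U\cap\W$, for each rational open ball $U$ that meets $\W$. Almost surely, for every such $U$, infinitely many windows satisfy (\ref{eq:good}). In particular, the states at the visits do not tend to zero. By Lemma~\ref{lem:inv}, $\Gamma_\infty$ a.s.\ contains no invertible matrix.

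Suppose $0\neq\Delta\in\Gamma_\infty$, and let $R$ be its range. Fix $w\in\W$. Choose windows with $\sigma_{\min}(\mathbf{X})\geq\sigma_0$ along which every $w_{\tau_j}$ tends to $w$. By (\ref{eq:bdd}), a subsequence of the matrices $\Delta\mathbf{X}$ converges to a matrix $Y$. Its columns $y_j$ lie in $R$ and satisfy $w+y_j\in\W$. Moreover, $Y\B\supseteq\sigma_0\Delta\B$.

Let $\Sigma$ be the convex hull of zero and the coordinate vectors. Then $w+Y\Sigma\subseteq\W$. Since $\Sigma$ contains a ball of radius $1/(2d)$, the section $\W\cap(w+R)$ contains a translate of $\frac{\sigma_0}{2d}\Delta\B$. This holds for every $w$, so $\W$ is thick. The first claim follows.

Now let $\W=-\W$ be thick. If $\dim R=d-1$, then Lemma~\ref{lem:belt} and Proposition~\ref{prop:fail} give an example with one mode. Otherwise $k=\dim R\leq d-2$. Note that $|F|\leq1$. After halving $r$, we may take $F(w)$ to be the first point of a fixed finite net of $\B_R$ that satisfies (\ref{eq:thick}). This makes $F$ measurable.

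Let $V:\RR^k\to R$ be a linear isometry. Apply Lemma~\ref{lem:steer} with $A_1=I$, $g_i=2$, $M\geq25\sqrt k/r$, and
\[
a_i=V^{-1}F(X_{t_i+1}-X_{t_i})=V^{-1}F(w_{t_i}).
\]
Define $\Delta$ by $\Delta X=V(y-sx)$. Then $\|\Delta\|\geq1$, and (\ref{eq:target}) gives $\Delta X_{t_i}\in F(w_{t_i})+r\B_R$. Hence $\Delta\in\Gamma_\infty$.
\end{proof}

Symmetry was used only to obtain $c=0$ when $\dim R=d-1$. Translating $\W$ by $-c$ has the same effect, and $c$ is an interior point by (\ref{eq:thick}). So every thick set has a translate for which the estimator fails.

\subsection{Growing Waiting Times}

We next make the dependence on $g$ explicit. For a unit vector $\nu$, define the cap
\[
\textstyle\W(\nu,\gamma)=\{w\in\W:\nu^\top w\geq\max_{u\in\W}\nu^\top u-\gamma\},
\]
and let $\omega(\gamma)$ be the supremum of the diameters of these caps over $\nu$. We call $\W$ \emph{round} if $\omega(\gamma)\leq C\gamma^a$ for some $C,a>0$. Ellipsoids are round with $a=1/2$.

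A net over the matrices $\Delta$ would have to be exponentially fine, because the state is exponentially large. We use a net only for the two singular vectors that belong to $\sigma_{\min}(\Delta)$. This suffices because (\ref{eq:bdd}) bounds $\sigma_{\min}(\Delta)|X_t|$, however large $X_t$ is.

\begin{theorem}
\label{thm:upper}
Suppose a policy has waiting time $g$ during $[0,T)$. For every $\gamma\in(0,1]$, we have $e_T\leq\sqrt d\,\omega(3\gamma)/\sigma_0$ except with probability at most
\begin{equation}
\label{eq:failprob}
(3/\gamma)^{2d}\exp\big(-\tfrac12\kappa^m\gamma^{d^2}\lfloor T/m\rfloor\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal{N}$ be a $\gamma$-net of the unit sphere with at most $(3/\gamma)^d$ points. A cap of depth $\gamma$ contains a translate of $\gamma\W$, so it has $\mu$-measure at least $\gamma^d$. For each $(\nu',v')\in\mathcal{N}^2$, apply Lemma~\ref{lem:exc} with $\chi(x)$ the sign of $v'^\top x$ and with sets $U_\pm\subseteq\W(\pm\nu',\gamma)$ of measure $\gamma^d$. Except with probability (\ref{eq:failprob}), every pair has a window in $[0,T)$ that satisfies (\ref{eq:good}).

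Let $\Delta\in\Gamma_T$. Put $\sigma=\sigma_{\min}(\Delta)$, and choose unit vectors with $\Delta^\top\nu=\sigma v$. Choose $\nu',v'\in\mathcal{N}$ within $\gamma$ of $\nu,v$, and take the window of this pair. For $t=\tau_j$ we have $\sigma|X_t|\leq|\Delta X_t|\leq1$. With $\chi=\chi(X_t)$, it follows that
\[
\chi\,\nu'^\top\Delta X_t\geq\chi\,\sigma v^\top X_t-\gamma\geq\sigma|v'^\top X_t|-2\gamma\geq-2\gamma.
\]
So $w_t$ and $w_t+\Delta X_t$ both lie in $\W(\chi\nu',3\gamma)$. Each column of $\Delta\mathbf{X}$ therefore has norm at most $\omega(3\gamma)$, and $\sigma_0\|\Delta\|\leq\|\Delta\mathbf{X}\|\leq\sqrt d\,\omega(3\gamma)$.
\end{proof}

The bound is exponential in $g$. This cannot be avoided by any estimator, even if the visits are scheduled in advance and the estimator knows the policy, the noise law, and all but two entries of the matrices.

\begin{theorem}
\label{thm:lower}
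Let $d\geq4$, and let the noise be uniform on $\W$. Fix an integer $M\geq2$ and times $0=t_1<t_2<\cdots$ with gaps $g_i\geq2$. There are systems with $24M+3$ modes of norm at most $7M$, differing only in $A_1=A_1(\theta)$ for $\theta\in[0,1]^2$, and a single policy with visits $t_i$, such that
\begin{multline}
\label{eq:lower}
\int_{[0,1]^2}\PP_\theta\big(\|\widehat A_T-A_1(\theta)\|\geq\epsilon\big)\,d\theta\\
\geq\frac12-2\epsilon-\frac{25d\epsilon}{r_0}\sum_{t_i<T}M^{1-g_i}
\end{multline}
for all $T$, all $\epsilon>0$, and every estimator $\widehat A_T$ based on the data up to time $T$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:steer} with $k=1$ and $a_i=0$. There are $2(12M+1)$ steering modes. Let the fourth row of $A_1(\theta)$ be $(\theta_1,\theta_2,0,\ldots,0)$, and let any later rows be zero. Draw $\theta$ uniformly.

Let $v_i$ be the fourth coordinate of $w_{t_i}$ for $t_i<T$. Condition on all the other noise coordinates, and on any randomness of the estimator. This fixes the whole trajectory of $(x,y,z)$, the switching signal, the slope $s$, and the numbers $\xi_i=y_{t_i}-sx_{t_i}$. The vector $(\theta,(v_i))$ is conditionally uniform on a box $\mathcal{D}$, which is the product of the unit square and chords of $\W$. The data depend on this vector only through the numbers $\theta_1x_{t_i}+\theta_2y_{t_i}+v_i$.

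Consider the translation
\[
\Psi:\quad\theta\mapsto\theta+2\epsilon(-s,1),\qquad v_i\mapsto v_i-2\epsilon\xi_i .
\]
It leaves the data unchanged and moves $A_1$ by at least $2\epsilon$. For each point of $\mathcal{D}\cap\Psi^{-1}\mathcal{D}$, the error is therefore at least $\epsilon$ at that point or at its image. Since $\Psi$ preserves volume, the conditional error probability is at least half the conditional probability of $\mathcal{D}\cap\Psi^{-1}\mathcal{D}$.

Now remove the conditioning. The translation takes $\theta$ out of the square with probability at most $4\epsilon$. By (\ref{eq:target}), it takes $w_{t_i}$ out of $\W$ only if $w_{t_i}$ is within $\delta_i=50\epsilon M^{1-g_i}$ of the boundary. This has probability at most $d\delta_i/r_0$, because $(1-\delta/r_0)\W+\delta\B\subseteq\W$ for $\delta\leq r_0$. A union bound gives (\ref{eq:lower}).
\end{proof}

The two theorems meet at logarithmic waiting times. For a nondecreasing integer function $g(t)\geq2$, let $\mathcal{P}_g$ be the class of policies, with any finite number of modes, that make a visit in every interval $[t,t+g(t))$.

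\begin{corollary}
\label{cor:threshold}
Let $d\geq4$, and let the noise be uniform on a round set. The following are equivalent:
\begin{enumerate}
\item[(i)] $\liminf_{t\to\infty}g(t)/\log t=0$.
\item[(ii)] The set-membership estimator is consistent for every system, initial state, and policy in $\mathcal{P}_g$.
\item[(iii)] For each policy in $\mathcal{P}_g$, some estimator of $A_p$ is consistent in probability for every system and initial state.
\end{enumerate}
For round $\W$, (i) implies (ii) in every dimension and for every density allowed in Sect.~\ref{sec:setup}.
\end{corollary}

\begin{proof}
Assume (i), and let $T\to\infty$ along a sequence with $g(T)=o(\log T)$. Apply Theorem~\ref{thm:upper} with $g=g(T)$ and $\gamma=T^{-1/(2d^2)}$. The quantities $m$, $\kappa^{-m}$, and $1/\sigma_0$ are $T^{o(1)}$. So both the error bound and (\ref{eq:failprob}) tend to zero. Since $e_T$ is nonincreasing, (ii) follows. Clearly (ii) implies (iii).

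If (i) fails, then $g(t)\geq c\log t$ for some $c>0$ and all large $t$. Apply Theorem~\ref{thm:lower} with $t_{i+1}=t_i+g(t_i)$ and $c\log M>1$. Extend its policy to all histories in any way that keeps the visits $t_i$. This policy is in $\mathcal{P}_g$, and $\sum_iM^{1-g_i}<\infty$. For small $\epsilon$, the integral in (\ref{eq:lower}) is then at least $1/4$ for all $T$. Under (iii) it would tend to zero by dominated convergence.
\end{proof}

For constant $g$, let $T^*(g,q,\epsilon)$ be the least $T$ with the following property. For each policy with waiting time $g$, some estimator has error below $\epsilon$ with probability at least $3/4$, for every initial state and every system with $q$ modes of norm at most $q$.

\begin{corollary}
\label{cor:sample}
Let $d\geq4$, and let the noise be uniform on a round set. There are $c_1,c_2,\epsilon_0>0$, depending only on $\W$, such that
\[
(q^g/\epsilon)^{c_1}\leq T^*(g,q,\epsilon)\leq(q^g/\epsilon)^{c_2}
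\]
for $g\geq2$, $q\geq51$, and $\epsilon\leq\epsilon_0$. The set-membership estimator achieves the upper bound.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $\kappa=1$ and $L=q$, and with $\gamma$ a small constant times $(\epsilon\sigma_0)^{1/a}$. It suffices to take $T$ of order $m\gamma^{-d^2}\log(3/\gamma)$, which gives the upper bound. For the lower bound, apply Theorem~\ref{thm:lower} with $g_i=g$ and $M=\lfloor(q-3)/24\rfloor$, leaving any extra modes unused. For $\epsilon\leq1/16$, it gives $T^*\geq r_0M^{g-1}/(200d\epsilon)$.
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Comparison of Noise Sets}

Let $d\geq2$. Boxes, zonotopes, and all other symmetric polytopes have two parallel facets, so they are belted by Lemma~\ref{lem:belt}. For these sets the estimator can fail without any switching.

Suppose (\ref{eq:thick}) holds and $0\neq\nu\perp R$. Applying (\ref{eq:thick}) to the faces of $\W$ with normals $\nu$ and $-\nu$ shows that both contain a translate of $r\B_R$. The proper faces of a strictly convex set are points, and disjoint faces of a simplex contain no parallel segments. So strictly convex sets and simplices are not thick, and both consistency theorems apply to them.

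Some sets lie between these cases. Let $\mathbf{K}$ be the unit $\ell_4$ ball in $\RR^3$, let $u=(1,1,1)$, and let $\W=\mathbf{K}+[-\delta u,\delta u]$. This set is thick with $R=\RR u$. Its proper faces are points or segments parallel to $u$, so a belt would have the same $R$. The plane $c+\ker Q$ of Lemma~\ref{lem:belt} would then meet every face $v+[-\delta u,\delta u]$ with $v\in\partial\mathbf{K}$ and $v_1^3+v_2^3+v_3^3=0$. These points $v$ include positive multiples of $\pm(1,-1,0)$, $\pm(1,0,-1)$, and $(1,1,-2^{1/3})$, which are not coplanar. Hence $\W$ is not belted when $\delta$ is small. For this set, the estimator is consistent under every open-loop sequence with infinitely many visits, however rare. Yet it fails under a feedback policy that visits at every second step.

\subsection{Greedy Bandit Policy}

Following \cite{HA}, suppose $\rho(A_1)<1$ and $\rho(A_p)>1$ for $p\neq1$, where the label of the stable mode is unknown to the controller. The greedy policy first tries each mode once. It keeps a feasible estimate $\widehat A_p$ of each mode and updates it whenever that mode is used. If the set $I_t=\{p:\rho(\widehat A_p)<1\}$ is nonempty, it selects a member, which we take to be the first in a fixed order. Otherwise it selects a mode uniformly at random.

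The analysis in \cite{HA} relies on consistency for all the modes. The next proof does not, and so it also covers boxes.

\begin{proposition}
For every $\W$, the greedy policy a.s.\ selects only the stable mode from some time on.
\end{proposition}

\begin{proof}
Suppose $I_t$ is empty infinitely often. From each such time, the next $n$ selections all equal mode 1 if the next $n$ random draws do. By conditional Borel--Cantelli, a.s.\ every nonempty relatively open subset of $\W^n$, for every $n$, contains the noise of some run of $n$ steps in mode 1.

Let $\Delta\in\Gamma_\infty$ for mode 1, and fix $u,v\in\W$ and $n>d$. Take runs, starting at times $b$, whose noise tends to $(0,\ldots,0,v,u)$. By (\ref{eq:bdd}), $|\Delta A_1^kX_b|\leq1+o(1)$ for $k<d$. The Cayley--Hamilton theorem gives $A_1^{n-1}=\sum_{k<d}c_{n,k}A_1^k$. Here $c_{n,k}\to0$ as $n\to\infty$, since these are entries of powers of a stable companion matrix. The constraint at the last step of the runs gives
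\[
\textstyle\mathrm{dist}(u+\Delta v,\W)\leq\sum_{k<d}|c_{n,k}|.
\]
Letting $n\to\infty$ shows $\W+\Delta v\subseteq\W$ for all $v\in\W$, so $\Delta=0$. Thus $\widehat A_1\to A_1$, and $1\in I_t$ for large $t$. This is a contradiction.

So $I_t$ is eventually nonempty. From then on it can only shrink, and hence one mode $p$ is eventually selected forever, with $\rho(\widehat A_p)<1$. Suppose $p\neq1$, and take a left eigenvector $\ell$ of $A_p$ with eigenvalue $|\lambda|>1$. A trajectory continued with $A_p$ from any fixed time a.s.\ spans $\RR^d$. It also grows exponentially a.s., because $\lambda^{-t}\ell^*X_t$ converges to a random variable without atoms. The feasible sets are therefore eventually compact, and the estimates have a limit point $A$. This matrix has $\rho(A)\leq1$ and $X_{t+1}-AX_t\in\W$ for all large $t$. That allows only polynomial growth, which is a contradiction.
\end{proof}

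\section{Conclusion}

We characterized the noise sets for which the set-membership estimator identifies all switched linear systems, and we showed that for round sets it tolerates waiting times as long as any estimator can. We have not determined the exact exponents in Corollary~\ref{cor:sample}, the waiting-time threshold in dimensions two and three, or the converse of Theorem~\ref{thm:closed} for a fixed asymmetric set that is thick only along hyperplanes.

\end{document}
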